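# The Three-Degrees-of-Freedom Price of Convex Threshold Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate that holds at every point of a risk–coverage curve must be wider than a fixed-threshold certificate by an iterated logarithm. That width insures against an analyst who searches for the point where the certificate is most wrong. We ask what is needed for an analyst who simply picks the point they prefer. Suppose that conditional risk does not increase with the score, and that the analyst maximizes a monotone quasi-concave utility of the numbers of right and wrong answers. The certifier never learns this utility. Then the iterated logarithm disappears: we give an explicit finite-sample certificate of width $O(k^{-1/2})$ at a selected prefix of length $k$, whatever the calibration size. The optimal leading constant is the quantile of a $\chi$ distribution with three degrees of freedom, 2.80 at the 95% level, and Chow's rule is a worst case. Dropping either hypothesis restores the full iterated logarithm. For the rule that minimizes empirical risk, two degrees of freedom suffice, so the uncorrected Hoeffding bound is asymptotically valid there. The core of the paper is an exact inequality for Brownian motion at the maximizer of an arbitrary quasi-concave utility.

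## 1 Introduction

The operator of a selective predictor usually chooses a threshold after looking at the calibration curve. Anonymous (2027) makes this legitimate with a band that covers every prefix of the score-sorted sample at once, and proves that any such band has width at least of order $\sqrt{\ln\ln k/k}$ infinitely often.

To collect that iterated logarithm, an analyst must track a square-root boundary across many scales of coverage. Operators usually want something else: the lowest error rate, the lowest cost, or the most correct answers within an error budget. All of these are convex preferences. The experiments of Anonymous (2027) hint that the distinction matters. At the empirical risk minimizer, Clopper–Pearson failed while Hoeffding's bound survived, which that paper attributes to slack at the sample size used. We therefore ask: *what is the price of being valid for every analyst with convex preferences, without knowing which ones?*

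**What we do.** We plot the centred loss sum against its variance. When the score orders items correctly, a convex preference becomes a nested family of convex sets in this plane. Each set cuts a chord from the square-root boundary, and the chords sweep downward. If the first chord to meet the path meets it below the boundary, the selected point is covered. For Brownian motion, such a contact has the same probability for every sweep.

**What we found.** That probability is $\Pr[\chi_3\le z]$, where $z$ is the critical value. The whole class of convex analysts therefore costs a constant, however long the curve is. This holds in particular for an uninformative score, the case in which the iterated-logarithm lower bound is proved. No simultaneous band can match the rate, even under our assumption on the score.

**Contributions.**

1. A finite-sample certificate for all convex rules, with no logarithm of $k$ or $n$ (Theorem 1), and a transfer to population risk at the same rate (Proposition 1).
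2. A sharp Brownian inequality (Theorem 2) and the exact asymptotic price of convex selection (Theorem 3, Corollary 1).
3. A proof that both hypotheses are needed (Theorem 4).
4. The exact asymptotic price of minimizing empirical risk (Theorem 5).

## 2 Setup

We use the sorted filtration of Anonymous (2027), with the score as the covariate. Draw $n$ i.i.d. items with binary losses, sort them by decreasing score with random tie-breaking, and condition on the scores and tie-breakers. The sorted losses $\ell_i$ are then independent Bernoulli$(\eta_i)$ variables, where $\eta_i$ is the risk given the $i$-th score. We call $(\eta_i)$ the *profile*. Write

$$S_k=\sum_{i\le k}\ell_i,\qquad C_k=k-S_k,\qquad \widehat R_k=\frac{S_k}{k},\qquad \bar R_k=\frac1k\sum_{i\le k}\eta_i,$$

$$N_k=k\bar R_k-S_k,\qquad v_k=\sum_{i\le k}\eta_i(1-\eta_i)\le k\bar R_k(1-\bar R_k).$$

The target is the realized risk $\bar R_k$ at a selected $k$.

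**Definition 1** (Ordered profile)**.** The profile is *ordered* if $\eta_1\le\dots\le\eta_n$.

This covers uninformative scores, calibrated scores, and increasing transformations of calibrated scores.

**Definition 2** (Convex rule)**.** Fix a window $1\le m\le m'\le n$ and a utility $u:[0,\infty)^2\to[-\infty,\infty)$. Assume that $u(C,S)$ is nondecreasing in $C$, nonincreasing in $S$, and quasi-concave, meaning that each set $\{u\ge c\}$ is convex. The associated *convex rule* returns the unique maximizer $\hat k$ of $u(C_k,S_k)$ over $m\le k\le m'$. If the maximizer is not unique, it returns nothing.

The window and utility may depend on the scores, but not on the losses. In the following examples a small irrational $\epsilon>0$ breaks ties.

- *Chow's rule* (Chow, 1970) with irrational abstention cost $\gamma\in(0,1)$ has $u=\gamma C-(1-\gamma)S$.
- *Lowest empirical risk* has $u=C/(S+\epsilon)$. Ties remain only when $\widehat R_k=1$.
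- *Most correct answers* subject to $\widehat R_k\le\alpha$, or to $S_k\le b$, has $u=C-\epsilon S$ on the feasible set and $u=-\infty$ elsewhere.

**The certificates.** We use Wilson bounds with an additive correction:

$$U_k(z,\kappa)=\max\Big\{r\in[0,1]:\ r\le\widehat R_k+z\sqrt{r(1-r)/k}+\kappa/k\Big\}.$$

This is at most $\widehat R_k+z\sqrt{\widehat R_k(1-\widehat R_k)/k}+O(1/k)$. By the bound on $v_k$,

$$N_k\le z\sqrt{v_k}+\kappa\quad\Longrightarrow\quad \bar R_k\le U_k(z,\kappa).\tag{1}$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Put

$$G(z)=\Pr[\chi_3>z]=2\bar\Phi(z)+2z\varphi(z),$$

and define $z_\delta$ by $G(z_\delta)=\delta$.

## 3 Convex selection and its price

### 3.1 The certificate

**Theorem 1** (Certificate for all convex rules)**.** *For every $n$, ordered profile, convex rule and $x\ge2$,*

$$\Pr\big[\bar R_{\hat k}>U_{\hat k}(\sqrt{2x},\,2x/3)\big]\le\big(4.3+1.17\sqrt x\,\ln(33x)\big)e^{-x}.$$

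*In particular, $U_{\hat k}(\sqrt{12},4)$ is valid at level $0.05$.*

*Proof idea.* Divide the boundary into short pieces, as in stitching. A piece can cause a failure only if the path has avoided every earlier chord of the sweep, and the probability of this decays geometrically. Harris's inequality lets us multiply it by the probability of hitting the piece, so the sum over infinitely many pieces converges. See Appendix A.4. □

At $k=2{,}000$ and $\widehat R_k=0.10$ the width is $0.028$, against $0.034$ for the band of Anonymous (2027). At fixed $\widehat R_k\in(0,1)$, the ratio of the two widths tends to zero as $k$ grows.

### 3.2 The exact constant

**Theorem 2** (Brownian inequality)**.** *Let $B$ be standard Brownian motion. Let $u:(0,\infty)\times\mathbb R\to[-\infty,\infty)$ be upper semicontinuous, quasi-concave, and nondecreasing in its second argument. If $t\mapsto u(t,B_t)$ almost surely has a unique maximizer $\theta$, then*

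$$\Pr\big[B_\theta>z\sqrt\theta\big]\le G(z)\qquad\text{for all }z>0.$$

*Equality holds for $u(t,y)=y-\mu t$ with $\mu>0$.*

The equality case is known (Ouaki & Pitman, 2022, eq. (3.4)). The new statement is that no other utility in the class does worse.

*Proof idea.* Consider a supporting line $h+\mu t$ that touches $B$ at time $t$. There, $B_t^2/t=4h\mu+(\mu t-h)^2/t$. When contacts are counted along a sweep, the first term contributes a $\chi_2^2$ variable and the second an independent $\chi_1^2$ variable. The shape of the sweep cancels. See Appendices A.1 and A.2. □

**Theorem 3** (Exact price)**.** *For $z>0$, let $\pi(z,v)$ be the supremum of*

$$\Pr\big[N_{\hat k}>z\sqrt{v_{\hat k}},\ v_{\hat k}>v\big]$$

*over all $n$, all ordered profiles and all convex rules. Then $\pi(z,v)\to G(z)$ as $v\to\infty$.*

*Chow's rule attains the limit. If $\eta_i\equiv p\in(0,1)$, the window is $[1,n]$, and $\gamma=p-\epsilon_n$ with $\epsilon_n\downarrow0$ and $n\epsilon_n^2\to\infty$, then $N_{\hat k}/\sqrt{v_{\hat k}}\Rightarrow\chi_3$.*

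*Proof idea.* Up to rescaling, sweeps form a compact family. An invariance principle therefore applies uniformly over rules, profiles and sample sizes. See Appendix A.5. □

**Corollary 1** (Optimal leading constant)**.** *Fix $\delta\in(0,1)$.*

*(a) For each $z>z_\delta$ there is a $\kappa=\kappa(z,\delta)$ such that $\Pr[\bar R_{\hat k}>U_{\hat k}(z,\kappa)]\le\delta$ for every $n$, ordered profile and convex rule.*

*(b) For $z<z_\delta$, no certificate bounded by $\widehat R_k+z\sqrt{\widehat R_k(1-\widehat R_k)/k}+o(k^{-1/2})$, uniformly in $n$ and the data, has this property.*

### 3.3 Necessity of both hypotheses

**Theorem 4** (Return of the iterated logarithm)**.** *Fix $p,c\in(0,1)$. In each case below,*

$$\Pr\big[N_{\hat k}>c\sqrt{2v_{\hat k}\ln\ln n}\big]\to1.$$

*(a) The profile is $\eta_i\equiv p$, and $\hat k$ maximizes $(pk-S_k)/\sqrt k$ over $k\le n$.*

*(b) The index $\hat k$ minimizes $\widehat R_k$ over $\lceil\ln n\rceil\le k\le n$, for suitable unordered profiles with $\max_i|\eta_i-p|\to0$.*

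*Proof idea.* In (a), the non-convex utility follows the square-root boundary. In (b), the risk curve follows it instead. See Appendix A.6. □

### 3.4 From realized to population risk

Let $R_k$ be the population selective risk of thresholding at the $k$-th sorted score and its tie-breaker. In the next statement the probability is over the scores.

**Proposition 1** (Population transfer)**.** *Suppose that $\mathbb E[\ell\mid s]$ is nonincreasing in the score $s$. With probability at least $1-\delta$, simultaneously for all $k\le n$,*

$$R_k\le\bar R_k+\sqrt{8\ln(e/\delta)/k}.$$

*Proof idea.* A monotone risk function is a mixture of steps, and each step produces fluctuations at only one scale. See Appendix A.7. □

Together with Theorem 1, this certifies population risk at width $O(\hat k^{-1/2})$. The population band of Anonymous (2027) has width of order $\sqrt n/\hat k$, so the gain is at low coverage.

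## 4 Which fixed-threshold certificates survive

**Theorem 5** (Price of the empirical minimizer)**.** *Let $\hat k$ be any minimizer of $\widehat R_k$ over $m\le k\le n$, and let $z>0$. Along any sequence of ordered profiles with $v_m\to\infty$,*

$$\limsup\Pr\big[N_{\hat k}>z\sqrt{v_{\hat k}}\big]\le e^{-z^2/2}.$$

*The probability converges to $e^{-z^2/2}$ if $\eta_i\equiv p\in(0,1)$, $m\to\infty$ and $n/m\to\infty$.*

*Proof idea.* A pathwise comparison reduces the problem to maximizing $N_k/v_k$. Time inversion turns its limit into the maximum of Brownian motion on $[0,1]$. See Appendix A.8. □

Since $v_k\le k/4$, Hoeffding's bound $\widehat R_k+\sqrt{\ln(1/\delta)/(2k)}$ fails only if $N_k>\sqrt{2v_k\ln(1/\delta)}$. It is therefore asymptotically valid at the empirical minimizer, however fast $n/m$ grows. For ordered profiles, its survival does not depend on a particular calibration size.

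Table 1 evaluates the limits. It uses the fact that the 5% Clopper–Pearson bound is asymptotically the normal bound with $z=1.645$.

**Table 1:** Limits at nominal level $0.05$ for a constant profile, in the regimes of Theorems 3–5. The Hoeffding column takes $p=1/2$.

| Rule | Limit of $N_{\hat k}/\sqrt{v_{\hat k}}$ | Critical value | Clopper–Pearson failure rate | Hoeffding failure rate |
|---|---|---|---|---|
| Fixed threshold | $N(0,1)$ | 1.645 | 0.050 | 0.007 |
| Lowest empirical risk | $\chi_2$ | 2.448 | 0.259 | 0.050 |
| Worst convex rule | $\chi_3$ | 2.795 | 0.439 | 0.112 |
| Worst arbitrary rule | diverges | $\sim\sqrt{2\ln\ln n}$ | 1 | 1 |

## 5 Related work

Validity under every selection rule is equivalent to simultaneous validity (Berk et al., 2013). Along a curve, simultaneous validity costs an iterated logarithm (Howard et al., 2021; Anonymous, 2027), or a constant that grows with the search window (Miller & Siegmund, 1982; Mathis & Waudby-Smith, 2026). Inference on winners can be narrower, but it uses a specified selection rule (Andrews et al., 2024; Zrnic & Fithian, 2024; Shi & Barber, 2026). Learn-then-Test (Angelopoulos et al., 2025) and isotonic subgroup selection (Müller et al., 2023) make the selection themselves, for a declared target. The latter shares our monotonicity assumption. We know of no earlier sharp constant for undisclosed convex preferences.

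Our Brownian calculation starts from the path decomposition of Williams (1974) and uses the inverse Gaussian symmetry behind Shuster's (1968) $\chi_1^2$ identity. Ouaki & Pitman (2022) record the $\chi_3$ law for a linear utility. A related calculation with linear drift gives a change-point the penalty of three parameters in AIC (Ninomiya, 2015). Our use of short chords in Theorem 1 follows the stitching method of Howard et al. (2021). To our knowledge, the reduction to sweeps and the invariance of the contact probability are new.

## 6 Discussion

With an ordered profile, the iterated logarithm is needed only for non-convex preferences. Minimizing empirical risk costs a $\chi_2$ quantile, and any convex preference costs at most a $\chi_3$ quantile.

**Limitations.** Order is a real assumption, and Theorem 4(b) shows that a uniformly small violation can matter. The guarantee does not cover revising the utility after seeing the losses, or minimizing the certificate itself. The $\kappa$ in Corollary 1 is not explicit. The explicit bound of Theorem 1 exceeds the optimal tail by a factor of order $\ln x$, and the constant in Proposition 1 is not optimized. Over a short window, a simultaneous band tuned to that window can be narrower than ours. We ran no experiments.

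## A Proofs

### A.1 Chords and sweeps

Fix $z>0$. Let $P(t)=(t,z\sqrt t)$ trace the *parabola*, and let $V=\{(t,y):t>0,\ y\ge z\sqrt t\}$. For $0<r_-\le r_+$, the *chord* with parameters $r_\pm$ is the whole line

$$L(t)=h+\mu t,\qquad h=\frac{zr_-r_+}{r_-+r_+},\qquad \mu=\frac z{r_-+r_+}.$$

It is strictly below the parabola exactly on its *span* $(r_-^2,r_+^2)$, and it is a tangent when $r_-=r_+$. With $w=\ln(r_+/r_-)$,

$$2h\mu=\frac{z^2}{2\cosh^2(w/2)}.\tag{2}$$

A *sweep* is a family of chords $(L_w)_{w\ge0}$ with $r_-(w)$ nonincreasing, $r_+(w)$ nondecreasing, and $r_+(w)/r_-(w)=e^w$. Both $\ln r_\pm$ are then 1-Lipschitz. Comparing values at the ends of the span gives

$$L_{w'}<L_w\text{ on the span of }L_w\quad\text{whenever }w'>w.\tag{3}$$

Let $\Gamma\subset(0,\infty)\times\mathbb R$. A chord *cuts $\Gamma$ cleanly* if some point of $\Gamma$ is strictly above it and no point of $\Gamma\cap V$ is on or above it. A family $\mathcal K$ of sets *fails on $\Gamma$* if $\emptyset\ne K\cap\Gamma\subset V$ for some $K\in\mathcal K$.

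**Lemma 1.** *Let $0<\alpha<\beta$. Let $\mathcal K$ be a finite nested family of convex subsets of $[\alpha,\beta]\times\mathbb R$, each closed under increasing $y$. There is a sweep with $r_-^2\ge\alpha$ such that, whenever $\mathcal K$ fails on a set $\Gamma$, no chord of the sweep cuts $\Gamma$ cleanly.*

*Proof.* Add the empty set and the whole strip to $\mathcal K$. For $K\in\mathcal K$, let $I_K$ be the closure of $\{t:P(t)\in K\}$. This is an interval, because the parabola is concave. Call $K$ *wide* if $I_K=[t_1,t_2]$ with $t_1<t_2$, and let $L_K$ be the chord with span $(t_1,t_2)$. A wide set has two properties.

(i) *$K$ contains every point strictly above $L_K$ with abscissa in $(t_1,t_2)$.* Such a point lies above the segment from $P(s_1)$ to $P(s_2)$ when $s_1,s_2\in(t_1,t_2)$ are close enough to the ends.

(ii) *$K\cap V$ lies on or above $L_K$.* Suppose that $Q=(t,y)\in K\cap V$ is strictly below it. Then $t\notin I_K$, and by symmetry of the argument we may take $t>t_2$. Choose $s_1$ slightly above $t_1$ and $s_2$ slightly above $t_2$. The point $Q$ is still below the line through $P(s_1)$ and $P(s_2)$, so $P(s_2)$ is above the segment from $P(s_1)$ to $Q$. Hence $P(s_2)\in K$, a contradiction.

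Let $K_1\subset\dots\subset K_J$ be the wide sets, with intervals $I_j$ and chords $L^j$. Let $K_0$ be the largest remaining set. We next find a tangent $L^0$, at a point of $I_1$, with $K_0\cap V$ on or above it.

Suppose that $K_0$ contains a point strictly below the parabola, at abscissa $t_0$. Since $K_0$ is not wide, it lies in the vertical line $t=t_0$. Then $t_0\in I_1$ and the tangent at $t_0$ works.

Otherwise $K_0$ is empty, or a line separates it from the open convex set $\{t>0,\ y<z\sqrt t\}$. That line cannot be vertical, so $K_0$ lies on or above some tangent. If the point of tangency is to the right of $I_1=[t_1,t_2]$, use the tangent at $t_2$ instead. It is below the old tangent for $t\le t_2$ and below $L^1$ for $t\ge t_2$, so it works by (ii). If the point is to the left, use $t_1$ in the same way. Let $I_0$ consist of the final abscissa of tangency.

Now move from $L^{j-1}$ to $L^j$ through the lines $(1-s)L^{j-1}+sL^j$, for $j=1,\dots,J$. The parabola minus such a line is nonnegative on $I_{j-1}$, negative outside $I_j$, and increasing in $s$ on $I_j\setminus I_{j-1}$. These lines are therefore chords whose spans grow continuously. After $L^J$, whose span is $(\alpha,\beta)$, hold $r_-$ fixed and let $r_+\to\infty$. Indexing by $w$ gives a sweep.

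Suppose that $\emptyset\ne K\cap\Gamma\subset V$. If $K$ is wide, write $K=K_i$; otherwise put $i=0$. By (ii) and the construction, $K\cap V$ is on or above every chord from $L^i$ onward, so none of these cuts cleanly. If an earlier chord cut cleanly, some point of $\Gamma\setminus V$ would be strictly above it, with abscissa in its span. By (3) and (i), that point would belong to $K_i$, a contradiction. □

### A.2 The probability of a clean cut, and proof of Theorem 2

Let $\mathcal C$ be the separable Banach space of continuous $f:[0,\infty)\to\mathbb R$ with $f(t)/t\to0$ at infinity, normed by $\sup_t|f(t)|/(1+t)$. For a chord $L$ and $f\in\mathcal C$ with $f(0)=0$, consider the condition

$$f(t)>L(t)\text{ for some }t,\qquad f(t)<\max\{L(t),z\sqrt t\}\text{ for all }t\ge0.\tag{4}$$

It implies that $L$ cuts the graph of $f$ cleanly. Each half of (4) is an open condition on $(h,\mu,f)$. For the second half, the gap divided by $1+t$ tends to $\mu>0$, so it has a positive infimum.

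**Lemma 2.** *For every sweep, with probability at least $1-G(z)$ some $L_w$ satisfies (4) with $f=B$.*

*Proof.* The function $M(\mu)=\max_t(B_t-\mu t)$ is finite and convex on $(0,\infty)$. For fixed $\mu$ the maximizer is almost surely unique. By Williams (1974), the maximum and maximizer have joint density

$$f_\mu(h,t)=2\mu e^{-2h\mu}\,h\,t^{-3/2}\,\varphi\Big(\frac{\mu t-h}{\sqrt t}\Big),\qquad h,t>0.$$

*Counting contacts.* Write $L_w(t)=h_w+\mu_wt$, with span $J_w$, and fix $\bar w<\infty$. Let $A$ be the open set of $w\in(0,\bar w)$ for which all maximizers of $B_t-\mu_wt$ lie in $J_w$. The function $F(w)=M(\mu_w)-h_w$ is Lipschitz on $[0,\bar w]$. Let $E_s$ be the event that $F(w)=s$ for some $w\in A$.

Such a $w$ is unique, since (3) gives $F(w')>F(w)$ whenever $w\in A$ and $w'>w$. The area formula therefore gives, for Borel $\psi\ge0$,

$$\int\psi(s)\mathbf 1_{E_s}\,ds=\int_A\psi(F(w))\,|F'(w)|\,dw.$$

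By Fubini's theorem, almost surely the maximizer $\theta_w$ is unique for almost every $w$. For almost every $w$ we then have $F'(w)=-h_w'-\mu_w'\theta_w$, which is nonnegative on $A$. Taking expectations shows that, for almost every $s$,

$$\Pr[E_s]=\int_0^{\bar w}\!\!\int_{J_w}f_{\mu_w}(h_w+s,t)\,(-h_w'-\mu_w't)\,dt\,dw.\tag{5}$$

*Passing to $s=0$.* The right side of (5) is continuous at $0$. For the left side, let $h_*=\min_{w\le\bar w}h_w>0$. Suppose that $|s|<h_*/2$ and $\max_{t\le\epsilon}B_t<h_*/2$. Then $E_s$ occurs for $B$ exactly when $E_0$ occurs for the path $B_t-s\min(t/\epsilon,1)$. By the Cameron–Martin theorem, the law of this path tends to that of $B$ in total variation as $s\to0$. Hence

$$\limsup_{s\to0}\big|\Pr[E_s]-\Pr[E_0]\big|\le\Pr\Big[\max_{t\le\epsilon}B_t\ge h_*/2\Big].$$

Letting $\epsilon\to0$ shows that (5) holds at $s=0$.

*Evaluating the integral.* Suppress $w$, and put $\rho=2h\mu$ and $y=(\mu t-h)/\sqrt t$. The span is $J=\{t:y^2<z^2-2\rho\}$, and $2\,dy=(\mu t^{-1/2}+ht^{-3/2})\,dt$. The involution $t\mapsto h^2/(\mu^2t)$ changes the sign of $y$ and exchanges the two terms of this measure. Therefore

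$$\int_J h\,t^{-3/2}\varphi(y)\,dt=\int_J\mu\,t^{-1/2}\varphi(y)\,dt=\Pr[\chi_1^2<z^2-2\rho].\tag{6}$$

Since $\rho'=2\mu h'+2h\mu'$, the inner integral in (5) equals $-\rho'e^{-\rho}\Pr[\chi_1^2<z^2-2\rho]$. By (2), $\rho$ decreases from $z^2/2$ to $0$. As $\bar w\to\infty$,

$$\Pr[E_0]\to\int_0^{z^2/2}e^{-\rho}\Pr[\chi_1^2<z^2-2\rho]\,d\rho=\Pr[\chi_3^2<z^2].$$

Finally, on $E_0$ the second half of (4) holds at the distinguished $w$, and hence at every slightly larger $w'$. The first half holds at $w'$ by (3). □

*Proof of Theorem 2.* Fix $0<\alpha<\beta$. Suppose that $\theta\in[\alpha,\beta]$ and $B_\theta>z\sqrt\theta$. The compact set $\{t\in[\alpha,\beta]:B_t\le z\sqrt t\}$ excludes $\theta$. By upper semicontinuity, the supremum of $u(t,B_t)$ on that set is less than $u(\theta,B_\theta)$.

Thus, for some rational $c$, the set $\{u\ge c\}\cap([\alpha,\beta]\times\mathbb R)$ meets the graph of $B$, and meets it only in $V$. For any finite set of levels $c$, Lemmas 1 and 2 bound the probability of this by $G(z)$. Let the levels exhaust $\mathbb Q$, and then let $[\alpha,\beta]$ exhaust $(0,\infty)$.

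For $u=y-\mu t$ and $M=M(\mu)$, we have $B_\theta>0$ and $B_\theta^2/\theta=4\mu M+(\mu\theta-M)^2/\theta$. The first term is $\chi_2^2$. By (6), the second is $\chi_1^2$ given $M$. □

### A.3 From convex rules to sweeps

Two conventions apply from here on. First, in proving upper bounds we may assume $0<\eta_i<1$. There are finitely many loss vectors and our events use strict inequalities, so the general case follows by replacing $\eta_i$ with $(1-2\epsilon)\eta_i+\epsilon$ and letting $\epsilon\to0$. Second, we append independent Bernoulli$(1/2)$ losses after item $n$. The rule ignores them, and they need not respect the order. Then $v_k\to\infty$ and $N_k/v_k\to0$ almost surely.

For $\gamma\in[0,1]$, let $g_\gamma$ interpolate linearly between the points $(v_k,\,k\bar R_k-\gamma k)$, $0\le k\le n$, starting from $(0,0)$. Its $k$-th slope is

$$\frac{\eta_k-\gamma}{\eta_k(1-\eta_k)}=\frac{1-\gamma}{1-\eta_k}-\frac{\gamma}{\eta_k}.$$

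This increases with $\eta_k$, so **$g_\gamma$ is convex when the profile is ordered.** Also,

$$(1-\gamma)S_k-\gamma C_k=S_k-\gamma k=g_\gamma(v_k)-N_k.\tag{7}$$

**Lemma 3.** *Fix an ordered profile, a convex rule, $v>0$ and $\kappa\ge0$. Let $\Gamma=\{(v_k,N_k-\kappa):k\ge1\}$. There is a nonrandom sweep with $r_-^2\ge v$ such that, on the event $\{v_{\hat k}>v,\ N_{\hat k}>z\sqrt{v_{\hat k}}+\kappa\}$, none of its chords cuts $\Gamma$ cleanly.*

*Proof.* Let $D_c$ be the set of nonnegative integer pairs $(C,S)$ with $C+S\le n$ and $u(C,S)\ge c$. There are finitely many distinct nonempty sets of this form. For each, put

$$b_c(\gamma)=\max_{(C,S)\in D_c}\{(1-\gamma)S-\gamma C\}.$$

Suppose that a nonnegative pair satisfies $(1-\gamma)S-\gamma C\le b_c(\gamma)$ for all $\gamma\in[0,1]$. By separation, it lies in $\operatorname{conv}D_c+[0,\infty)\times(-\infty,0]$. Quasi-concavity and monotonicity then give $u(C,S)\ge c$. With (7), this shows that for $k\le n$,

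$$u(C_k,S_k)\ge c\iff N_k\ge H_c(v_k),\qquad\text{where }H_c=\sup_{\gamma\in[0,1]}\big(g_\gamma-b_c(\gamma)\big).$$

Each $H_c$ is convex, and $H_c$ is nondecreasing in $c$. So the sets

$$K_c=\{(t,y):\max(v,v_m)\le t\le v_{m'},\ y+\kappa\ge H_c(t)\}$$

satisfy the hypotheses of Lemma 1 with $\alpha=v$. On the stated event, take $c=u(C_{\hat k},S_{\hat k})$. Then $K_c\cap\Gamma$ consists of the selected point alone, and that point lies in $V$. □

### A.4 Proof of Theorem 1

**Lemma 4.** *For $\mu>0$ and $H\ge1$,*

$$\Pr[\exists k:N_k\ge H+\mu v_k]\le\exp\Big(-\frac{2\mu H}{1+2\mu/3}\Big),\tag{8}$$

$$\Pr[\forall k:N_k\le H+\mu v_k]\le3\mu(H+1).\tag{9}$$

*Proof.* Each increment $X$ of $N$ has mean zero, $|X|\le1$, and variance $\sigma^2\le1/4$. Bernstein's bound is $\ln\mathbb Ee^{\lambda X}\le\sigma^2\lambda^2/(2(1-\lambda/3))$. At $\lambda=2\mu/(1+2\mu/3)$ it makes $e^{\lambda(N_k-\mu v_k)}$ a supermartingale, and Ville's inequality gives (8).

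For (9), take $\lambda=3\mu$. The claim is trivial unless $\lambda<1/2$. In that case $e^y\ge1+y+y^2/2+y^3/6$ gives

$$\mathbb Ee^{\lambda X}\ge1+\tfrac5{12}\lambda^2\sigma^2\ge e^{\lambda^2\sigma^2/3},$$

so $e^{\lambda(N_k-\mu v_k)}$ is a submartingale. Stop it when $N_k-\mu v_k$ first exceeds $H$. The stopped process is bounded by $e^{\lambda(H+1)}$, and it tends to zero if it is never stopped. It is therefore stopped with probability at least $e^{-\lambda(H+1)}\ge1-\lambda(H+1)$. □

Put $z=\sqrt{2x}$, $\kappa=2x/3$ and $v=(2z/3)^2$. By (1), it suffices to bound $\Pr[N_{\hat k}>z\sqrt{v_{\hat k}}+\kappa]$.

*Small variance.* If $v_k\le v$, then $z\sqrt{v_k}\ge\frac32v_k$. By (8), failure with $v_{\hat k}\le v$ has probability at most $e^{-x}$.

*The first contact.* Take $\Gamma$ and the sweep from Lemma 3. Let $A_w$ be the event that no point of $\Gamma$ is strictly above $L_w$. We have $\mu_w\le\frac32e^{-w}$ because $r_-\ge2z/3$, and $h_w\mu_w\le2xe^{-w}$ by (2). So (9) gives

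$$\Pr[A_w]\le3\mu_w(h_w+\kappa+1)\le(9x+4.5)e^{-w}\le12xe^{-w}.\tag{10}$$

In particular, $w^*=\inf\{w:A_w\text{ does not hold}\}$ is almost surely finite.

Suppose that failure occurs with $v_{\hat k}>v$. No chord cuts cleanly, so whenever $A_w$ does not hold, some point of $\Gamma\cap V$ is on or above $L_w$. Because $N_k/v_k\to0$, only finitely many points reach any chord with $w\le w^*+1$. Hence some $Q=(t,y)\in\Gamma\cap V$ is on or above $L_{w^*}$.

If $w^*>0$, continuity shows that $A_w$ holds for all $w\le w^*$. Then $Q$ lies on $L_{w^*}$, so $t$ is outside its span. If $w^*=0$, the span is empty. In both cases, $t\ge r_+(w^*)^2$ or $t\le r_-(w^*)^2$.

*Short chords.* Let $\Delta=\sqrt{2/x}$ and $s_j=r_+(0)e^{j\Delta}$ for $j\in\mathbb Z$. Let $T_j$ be the event that some point of $\Gamma$ is on or above the chord with parameters $s_j,s_{j+1}$. By (2) and $\cosh^{-2}y\ge1-y^2$, this chord has $x-\frac12\le2h\mu\le x$. Since $\kappa\ge2h\mu/3$, (8) with $H=h+\kappa$ gives

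$$\Pr[T_j]\le e^{-2h\mu}\le e^{1/2-x}.$$

If $t\ge r_+(w^*)^2$, choose $j\ge0$ with $s_j\le r_+(w^*)\le s_{j+1}$. The short chord is no higher than $L_{w^*}$ at $r_+(w^*)^2$, and its slope is no larger. So $T_j$ occurs. If $t\le r_-(w^*)^2$, choose $j\le-1$ with $s_j\le r_-(w^*)\le s_{j+1}$. The short chord is no higher at $r_-(w^*)^2$ and its slope is no smaller, so again $T_j$ occurs.

For $j\ge1$, let $w_j$ be the first $w$ with $r_+(w)\ge s_j$. For $j\le-2$, let it be the first $w$ with $r_-(w)\le s_{j+1}$. Discard indices for which there is no such $w$. The $w_j$ are nonrandom. If the index chosen above is not $0$ or $-1$, it satisfies $0<w_j\le w^*$. Failure therefore implies

$$T_0\cup T_{-1}\cup\bigcup_{j\ne0,-1}(T_j\cap A_{w_j}).$$

*Summation.* The event $T_j$ is increasing in the independent increments of $N$, and $A_{w_j}$ is decreasing. Under a product measure, such events are negatively correlated (Harris, 1960), so $\Pr[T_j\cap A_{w_j}]\le\Pr[T_j]\Pr[A_{w_j}]$.

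At most $w/\Delta$ of the $w_j$ are less than or equal to $w$, so the $i$-th smallest is at least $i\Delta$. By (10),

$$\sum_{j\ne0,-1}\Pr[A_{w_j}]\le\frac1\Delta\int_0^\infty\min(1,12xe^{-w})\,dw=\sqrt{x/2}\,\ln(12ex).$$

The total failure probability is at most $\big(1+2\sqrt e+\sqrt{ex/2}\,\ln(12ex)\big)e^{-x}$, which is below the stated bound. At $x=6$, the stated bound is less than $0.049$. □

### A.5 Proofs of Theorem 3 and Corollary 1

Let $W$ interpolate linearly between the points $(v_k,N_k)$, $k\ge0$, and put $W_T(t)=W(Tt)/\sqrt T$. Along any sequence of profiles,

$$W_T\Rightarrow B\text{ in }\mathcal C\quad\text{as }T\to\infty.\tag{11}$$

On compact intervals, this is the invariance principle for independent triangular arrays under Lindeberg's condition (Prokhorov, 1956). The condition holds because the increments are at most $T^{-1/2}$. For the tail, Kolmogorov's inequality gives, uniformly in $T\ge1$,

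$$\Pr\Big[\sup_{t\ge2^J}|W_T(t)|/t>\epsilon\Big]\le\sum_{j\ge J}\frac{2^{j+1}+1}{\epsilon^24^j},$$

which tends to zero as $J\to\infty$.

*Upper bound.* Take any sequence of ordered profiles, convex rules and cutoffs $v^{(i)}\to\infty$. Apply Lemma 3 with $\kappa=0$, and let $T_i\ge v^{(i)}$ be the value of $r_+(0)^2$ for the $i$-th sweep. The map $(t,y)\mapsto(t/T_i,y/\sqrt{T_i})$ preserves the parabola and produces sweeps with $r_\pm(0)=1$. Since $\ln r_\pm$ are 1-Lipschitz, every subsequence has a further subsequence along which these sweeps converge pointwise to a sweep.

By Skorokhod's representation, we may assume that $W_{T_i}\to B$ almost surely. Lemma 2 shows that, with probability at least $1-G(z)$, some chord of the limiting sweep satisfies (4) with $B$. By openness, for all large $i$ the corresponding chord of the $i$-th sweep satisfies (4) with $W_{T_i}$. A piecewise linear path that exceeds a line does so at a vertex, so this chord cuts the vertex set cleanly. Lemma 3 and Fatou's lemma give $\limsup_{v\to\infty}\pi(z,v)\le G(z)$.

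*Lower bound.* Put $\sigma^2=p(1-p)$ and $T=\sigma^4/\epsilon_n^2$. At $t=v_k/T$, Chow's utility is

$$N_k-\epsilon_nk=\sqrt T\,\big(W_T(t)-t\big).$$

The rescaled window exhausts $(0,\infty)$. Maximizers of $f(t)-t$ depend continuously on $f\in\mathcal C$ wherever the maximizer is unique. So (11) and the equality case of Theorem 2 give $N_{\hat k}/\sqrt{v_{\hat k}}\Rightarrow\chi_3$, with $v_{\hat k}\to\infty$ in probability. Hence $\pi(z,v)\ge G(z)$ for every $v$. □

*Proof of Corollary 1.* For (a), choose $v$ with $\pi(z,v)<\delta$. By Kolmogorov's inequality, the probability that $N_k>\kappa$ for some $k$ with $v_k\le v$ is at most $v/\kappa^2$. Choose $\kappa$ so that $\pi(z,v)+v/\kappa^2\le\delta$, and apply (1).

For (b), use the Chow sequence above. There $\hat k\to\infty$ and $\widehat R_{\hat k}\to p$ in probability, so the failure probability has limit inferior at least $\Pr[\chi_3>z]>\delta$. □

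### A.6 Proof of Theorem 4

Let $N^0$ be the centred sum for the constant profile $p$, and let $\sigma^2=p(1-p)$. The theorem of Darling & Erdős (1956) implies that

$$\frac{\max_{k\le n}N_k^0/\sqrt k}{\sigma\sqrt{2\ln\ln n}}\to1\quad\text{in probability}.\tag{12}$$

This proves (a).

For (b), choose $c'\in(c,1)$, and put $b=c'\sigma\sqrt{2\ln\ln n}$ and $m=\lceil\ln n\rceil$. Set

$$\eta_i=p+b/\sqrt m\quad(i\le m),\qquad \eta_i=p+b(\sqrt i-\sqrt{i-1})\quad(m<i\le n).$$

Then $\max_i|\eta_i-p|\to0$, and $k\bar R_k=pk+b\sqrt k$ for $m\le k\le n$. For these $k$, we have $\widehat R_k<p$ exactly when $N_k>b\sqrt k$.

Couple each loss monotonically with a Bernoulli$(p)$ variable. The increments of $N-N^0$ are independent and centred, with variances at most $\eta_i-p$. The Hájek–Rényi inequality gives

$$\Pr\Big[\max_{m\le k\le n}\frac{|N_k-N_k^0|}{\sqrt k}\ge1\Big]\le\frac1m\sum_{i\le m}(\eta_i-p)+\sum_{m<i\le n}\frac{\eta_i-p}{i}\le\frac{3b}{\sqrt m}\to0.$$

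Applying (12) at both $n$ and $m$ shows that $\max_{m\le k\le n}N_k^0/\sqrt k>b+1$ with probability tending to one. So, with probability tending to one, some $k$ in the window has $\widehat R_k<p$. The minimizer then does too, which means that $N_{\hat k}>b\sqrt{\hat k}$. Since $v_k/k\to\sigma^2$ uniformly in $k\le n$, the claim follows. □

### A.7 Proof of Proposition 1

Replace each score and tie-breaker by its population upper-tail probability. This gives i.i.d. uniform variables $Q_i$. The conditional risk is a nondecreasing function $\eta(q)$, which we may write as $\eta(0+)+\nu((0,q))$ for a measure $\nu$ of mass at most one. Let $J(q)=\#\{i:Q_i\le q\}$. At $q=Q_{(k)}$ we have $R_k=q^{-1}\int_0^q\eta$, so

$$R_k-\bar R_k=\int_{(0,q)}\Big(\frac{J(s)}k-\frac sq\Big)\,\nu(ds).$$

Put $\xi_s=\inf_{s\le q\le1}sJ(q)/q$, which is at most $\min\{J(s),ns\}$. For $s<q=Q_{(k)}$ we have $k=J(q)\ge J(s)$. Reading $0/0$ as $0$,

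$$\sqrt k\Big(\frac{J(s)}k-\frac sq\Big)\le\frac{J(s)-\xi_s}{\sqrt{J(s)}}\le\frac{(J(s)-ns)_+}{\sqrt{J(s)}}+\frac{ns-\xi_s}{\sqrt{ns}}=:Y_s+Y_s'.$$

When $J(s)<ns$, the second inequality uses the fact that $(j-\xi_s)/\sqrt j$ increases with $j$.

The Chernoff bound $\Pr[J(s)\ge j]\le e^{-(j-ns)^2/(2j)}$, valid for $j\ge ns$, gives $\Pr[Y_s>y]\le e^{-y^2/2}$. The process $sJ(q)/q$ is a reverse martingale on $[s,1]$, and $\mathbb Ee^{\lambda(ns-J(s))}\le e^{ns\lambda^2/2}$ for $\lambda\ge0$. Doob's inequality therefore gives the same tail bound for $Y_s'$.

Let $D=\int(Y_s+Y_s')\,d\nu$, which bounds $\sqrt k(R_k-\bar R_k)$ for every $k$. By Cauchy–Schwarz,

$$\frac{D^2}{8}\le\int\frac12\Big(\frac{Y_s^2}2+\frac{Y_s'^2}2\Big)\,d\nu.$$

With $c=\ln(1/\delta)$, Jensen's inequality and the two tail bounds give $\mathbb E(D^2/8-c)_+\le e^{-c}$. Markov's inequality then gives $\Pr[D^2/8\ge c+1]\le\delta$. □

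### A.8 Proof of Theorem 5

Put $\gamma=\widehat R_{\hat k}$. By (7), $N_j\le g_\gamma(v_j)$ for $m\le j\le n$, with equality at $j=\hat k$. Since $g_\gamma$ is convex and vanishes at zero, $g_\gamma(t)/t$ is nondecreasing. Hence

$$N_j/v_j\le N_{\hat k}/v_{\hat k}\qquad(m\le j\le\hat k).$$

Let $k^*$ be the largest maximizer of $N_k/v_k$ over all $k\ge m$ in the extended sequence. It exists almost surely, because the ratio tends to zero and is positive infinitely often. The display shows that $k^*\ge\hat k$. If $N_{\hat k}>z\sqrt{v_{\hat k}}$, then

$$\frac{N_{k^*}}{v_{k^*}}\ge\frac{N_{\hat k}}{v_{\hat k}}>\frac z{\sqrt{v_{\hat k}}}\ge\frac z{\sqrt{v_{k^*}}}.$$

By (11) with $T=v_m$, we have $N_{k^*}/\sqrt{v_{k^*}}\Rightarrow B_\theta/\sqrt\theta$, where $\theta$ is the almost surely unique maximizer of $B_t/t$ on $[1,\infty)$. The process $\tilde B_s=sB_{1/s}$ is a Brownian motion, and $B_\theta/\sqrt\theta=\tilde B_\tau/\sqrt\tau$ at its maximizer $\tau=1/\theta$ on $[0,1]$. The pair $(\tilde B_\tau,\tau)$ has density

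$$\frac{y\,e^{-y^2/(2s)}}{\pi s^{3/2}\sqrt{1-s}},\qquad y>0,\ 0<s<1$$

(Shepp, 1979). Integrating over $y>z\sqrt s$ gives $e^{-z^2/2}$, which proves the upper bound.

For a constant profile, $\widehat R_k=p-p(1-p)N_k/v_k$. If $n/m\to\infty$, then with probability tending to one $\hat k$ itself maximizes $N_k/v_k$ over all $k\ge m$. The same limit therefore holds for $\hat k$. □
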